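# Oversimulation Beyond Hierarchies: Optimal Reuse of Simulated Risk Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical simulation draws many cheap default paths along each expensive market path. We ask what should replace it when a simulator has several independent blocks of risk factors, and several modules, each of which reads some of the blocks and stores its results for reuse. Given the module costs and bounds on the variance components of the payoff, we determine the minimax error of all adaptive algorithms, up to logarithmic factors. It is the value of a game in which sample sizes are chosen while an adversary reveals the blocks one at a time. Hierarchical schemes are always optimal up to a constant if and only if the modules are nested. Averages with nonnegative weights are so if and only if any two modules are nested or disjoint. Otherwise, negative weights can save a power of the cost ratio. The best exponent attainable with nonnegative weights is an optimum over the closed entropy cone, and whether it equals the unrestricted exponent is undecidable. A closed-form CVA example separates the three kinds of schemes.

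**Keywords:** hierarchical simulation, result caching, minimax Monte Carlo, sparse grids, entropy cone, X-valuation adjustment (XVA).

**Mathematics Subject Classification:** 65C05, 65Y20, 91G60, 94A17.

## 1 Introduction

### 1.1 Financial Motivation

Repricing a derivative portfolio along a market scenario is slow, whereas drawing client defaults along that scenario is fast. Abbas-Turki, Crépey and Saadeddine (2023) exploit this by attaching $N$ default paths to each of $M$ market paths. They compute the best $N$ in terms of the ratio $P$ of the two costs, which is about 500 in their CVA case study.

An XVA engine usually has more than two ingredients. A mark-to-market cube may read the domestic and the foreign risk drivers, a credit cube may read the domestic and the credit drivers, and a cheap aggregation step combines the two. A cube need not be recomputed as long as its own inputs are unchanged. But neither cube sits above the other, so there is no evident hierarchy.

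What is then the best way to oversimulate? Is it still hierarchical? Does it even consist in averaging over a list of scenarios?

### 1.2 Contribution of the Paper

We answer these questions for arbitrary modules and costs. The payoff is a black box of which only bounds on the variance components are known.

Theorem 1 gives the minimax error of all algorithms, adaptive and nonlinear ones included, up to powers of the logarithm of the budget. The answer is the value of a game, which a finite linear program computes. It is attained by a signed combination of fully crossed samples.

Theorem 2 identifies the simulators for which simpler schemes lose only a constant factor, whatever the costs and the variances. For hierarchical schemes, the input sets of the modules must form a chain. For nonnegative weights, any two input sets must be nested or disjoint. Outside the latter case, the loss can be nearly the whole benefit of reuse. With costs between $1$ and $P$, no method improves on i.i.d. sampling by more than a factor of order $P$. Yet with $2r+1$ blocks, forbidding negative weights can cost a factor of order $P^{r/(r+1)}$ (Proposition 2).

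Theorem 3 gives the exact exponent attainable with nonnegative weights, and shows that equal weights attain it. This exponent involves all information inequalities, including the non-Shannon ones. Combined with a theorem of Yashfe (2025), this implies that no algorithm can decide whether negative weights improve the exponent (Corollary 1).

### 1.3 Related Literature

The two-layer allocation of Abbas-Turki et al. (2023, Proposition 1) is a relative of classical splitting (Hammersley and Handscomb, 1964). Haas (2014) proposes result caching for composite simulation models and analyzes two models in series. Glynn and Zheng (2021) allocate a budget when several random objects share a common part. The hierarchical bootstrap of Andronov and Fioshin (1999) resamples intermediate results along a calculation tree and optimizes the sample sizes at its nodes. Fully crossed samples are the product-form estimators of Kuntz, Crucinio and Johansen (2022), and their subsamples are incomplete U-statistics (Blom, 1976). These works study a prescribed family of estimators. We know of no earlier lower bound over all algorithms in the caching model, and of no treatment of modules with overlapping inputs.

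Signed combinations of product rules go back to Smolyak (1963) and underlie multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016). There they exploit mixed regularity. Here they serve to evade entropy inequalities that every nonnegative weighting must obey.

The link between entropy vectors and the sizes of the projections of a finite set is known in information theory (Chan and Yeung, 2002) and in database theory (Gogacz and Toruńczyk, 2017). Theorem 3 carries it over to Monte Carlo variance.

### 1.4 Outline

Section 2 sets up the model and reduces general algorithms to linear schemes. Section 3 contains the main results. Section 4 works out a CVA example. The longer proofs are in Appendix A. Logarithms and entropies are in base 2 unless another base is shown.

## 2 Modular Simulation Setup

### 2.1 Blocks, Modules and Budget

The randomness of the simulator consists of independent *blocks* $U_1,\dots,U_d$, such as the Brownian drivers of an economy or the default thresholds of the clients. No smoothness will be assumed, so we encode each block as a uniform variable on $[0,1]$. We write $[d]=\{1,\dots,d\}$. For $S\subset[d]$, the projections of a point $u$ and of a set $A$ on the coordinates in $S$ are denoted by $u_S$ and $A_S$.

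A square-integrable payoff has the Hoeffding (1948) decomposition
$$f(u)=\mu(f)+\sum_{S\ne\emptyset}f_S(u_S),$$
where $\mu(f)=\mathbb E f(U)$ and each $f_S$ integrates to zero in each of its variables. Given numbers $v_S\ge0$, let $\mathcal F$ be the class of payoffs such that $\mathbb E[f_S(U_S)^2]\le v_S$ for all $S\neq\emptyset$.

A *module* is identified with the nonempty set $T$ of the blocks that it reads, directly or through other modules. The family $\mathcal T$ of modules has $m$ members and contains $[d]$, which stands for the evaluation of the payoff. One run of module $T$ costs $c_T\ge1$, and its result is stored. Hence evaluating $f$ on a finite set $A$ costs
$$\operatorname{cost}(A)=\sum_{T\in\mathcal T}c_T\,|A_T| .$$

An *algorithm with budget* $B\ge\sum_Tc_T$ evaluates $f$ at successive points, each a measurable function of a random seed and of the values seen so far. It keeps the cost of the visited set at most $B$, whatever $f$, and returns an estimate $\hat\mu$. Our object is
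$$V(B)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\big[(\hat\mu-\mu(f))^2\big].$$

### 2.2 Linear Schemes

Let $U_i^1,U_i^2,\dots$ be independent copies of each block. A *scheme* is a finitely supported function $w:\mathbb N^d\to\mathbb R$ with total mass $1$. It defines the unbiased estimator
$$\hat\mu_w=\sum_x w(x)\,f(U_1^{x_1},\dots,U_d^{x_d}).$$
Its cost is that of its support $A$, and it is *affordable* if this cost is at most $B$.

Let $w_S$ be the marginal of $w$ on $\mathbb N^S$, and let $\|\cdot\|$ be the Euclidean norm. Two different Hoeffding terms in $\hat\mu_w$ are orthogonal, because some $U_i^k$ occurs in only one of them. Therefore
$$\mathbb V\mathrm{ar}(\hat\mu_w)=\sum_{S\neq\emptyset}\mathbb E[f_S^2]\,\|w_S\|^2\ \le\ v(w):=\sum_{S\neq\emptyset}v_S\|w_S\|^2\qquad(f\in\mathcal F). \tag{1}$$
By the Cauchy–Schwarz inequality,
$$\|w_S\|^2\ge 1/|A_S|. \tag{2}$$

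We use three special kinds of schemes.

- An *unweighted* scheme is the empirical measure of a finite list of points, repetitions being allowed.
- The *box* $\operatorname{box}(N_1,\dots,N_d)$ is the uniform law on $[N_1]\times\dots\times[N_d]$. It crosses $N_i$ copies of each block $i$ in all possible ways.
- A *hierarchical* scheme takes the blocks in some order. At step $j$, it extends each current scenario by $N_j\geq 1$ fresh copies of the $j$-th block. It averages over the final scenarios. Such a scheme satisfies $|A_S|=\max_{i\in S}|A_{\{i\}}|$.

Let $V^+(B)$, $V^{u}(B)$ and $V^{h}(B)$ be the infima of $v(w)$ over the affordable schemes that are, respectively, nonnegative, unweighted and hierarchical. Then $V\le V^+\le V^u\le V^h$.

**Proposition 1.** *$V(B)$ is the infimum of $v(w)$ over all affordable schemes.*

*Proof.* See Section A.1. ∎

**Example 1.** In the setting of Abbas-Turki et al. (2023), $U_1$ drives the market, $U_2$ collects the default thresholds, $c_{\{1\}}=P$ and $c_{\{1,2\}}=1$. Their variances are $R=v_{\{1\}}$ and $Q=v_{\{2\}}+v_{\{1,2\}}$. By (2) and the Cauchy–Schwarz inequality, every affordable scheme satisfies
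$$v(w)\ge \frac{R}{|A_{\{1\}}|}+\frac{Q}{|A|}\ge\frac{(\sqrt{RP}+\sqrt Q)^2}{B}.$$
Their choice $N=\sqrt{QP/R}$, $M=B/(N+P)$ attains this bound whenever these are positive integers. By Proposition 1, it is then exactly minimax among all algorithms.

**Remark 1.** Bounds on $v(w)$ transfer to learning over a finite parameter set $E$. Suppose that the loss differences $g(\theta,\cdot)-g(\theta_0,\cdot)$ belong to $\mathcal F$ and that $v(w)\le\epsilon^2/16$. Estimate the mean of each difference by the median of $n$ independent runs of $w$, and minimize over $\theta$. By the inequalities of Chebyshev and Hoeffding, the result is $\epsilon$-optimal with probability at least $1-|E|e^{-n/8}$. However, negative weights can destroy the convexity of a training loss. This is one reason to study $V^+$ as well as $V$.

## 3 Optimal Oversimulation and its Analysis

### 3.1 The Ordering Game

Write $N_S=\prod_{i\in S}N_i$. A box has variance terms $v_S/N_S$ and cost terms $c_TN_T$. In the following game, the player answers for only $d$ of the variance terms, but does not know in advance which ones.

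In each round $j=1,\dots,d$, an adversary names a new block $i_j$, and the player at once chooses a real number $N_{i_j}\ge1$. The player must finish with
$$c_TN_T\le B\quad\text{for all }T\in\mathcal T,$$
and incurs the loss
$$\max_{1\le j\le d}\ \frac{v_{S_j}}{N_{S_j}},\qquad\text{where }S_j=\{i_1,\dots,i_j\}.$$
Let $G(B)$ be the smallest loss that the player can guarantee.

A strategy consists of one number in $[1,B]$ for each sequence of distinct blocks, so an optimal strategy exists by compactness. In the logarithms of these numbers, finding it is a linear program.

Replacing each $N_i$ by $\max(1,N_i/\lambda)$ turns a strategy for the budget $\lambda B$ into one for the budget $B$. Hence
$$G(\lambda B)\le G(B)\le\lambda^dG(\lambda B)\qquad(\lambda\ge1). \tag{3}$$

**Theorem 1.** *There is a constant $C$, depending only on $d$, with the following property. For all modules, costs and variance bounds, and all $B\ge\sum_Tc_T$,*
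$$V(\Lambda B)\ \le\ G(B)\ \le\ \Lambda\,V(B),\qquad\text{where }\Lambda=C(1+\log B)^C .$$
*The first inequality is achieved by averaging independent runs of a combination of at most $\Lambda$ boxes with integer coefficients.*

*Proof.* See Section A.2. ∎

**Remark 2.** The gradual disclosure of the order matters. Take modules $\{1,2\},\{1,3\},\{4\}$ of cost $P$ and $[4]$ of cost $1$. Let $B=P^2$ and $v_{\{1,2,3\}}=v_{\{1,4\}}=1$, the other $v_S$ being zero. A player who knew the order would lose at most $P^{-2}$, by playing either $(1,P,P,1)$ or $(P,1,1,P)$. But an adversary who names block 1 first can force $\max\big(N_1/P^2,\,1/(N_1P)\big)\ge P^{-3/2}$.

### 3.2 When Simpler Schemes Suffice

Let $w$ be an affordable nonnegative scheme. Draw $X$ from $w$, and let $H(S)$ be the entropy of $X_S$. Jensen's inequality gives
$$\|w_S\|^2=\mathbb E\,w_S(X_S)\ge2^{-H(S)},\qquad H(T)\le\log|A_T|\le\log(B/c_T)\quad(T\in\mathcal T). \tag{4}$$
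Thus every entropy inequality limits nonnegative schemes. Signed schemes can escape these limits.

**Proposition 2.** *For all integers $r\ge1$ and $P\ge2$, there is an instance with $2r+1$ blocks, costs in $\{1,P\}$ and $B=(r+1)(r+2)P^2$ such that*
$$\frac{V^+(B)}{V(B)}\ge\frac{P^{\,r/(r+1)}}{(r+1)(r+2)} .$$

*Proof.* Label the blocks $0,1,\dots,r,1',\dots,r'$. The full set has cost $1$. The other modules have cost $P$ and are
$$T_0=\{0,1,\dots,r\},\qquad T_j=\{0,\,j',\,j+1,\dots,r\}\quad(1\le j\le r).$$
Let $v_{\{0\}}=1/P$ and $v_{\{j,j'\}}=1$ for $1\le j\le r$, the other $v_S$ being zero.

Let $w^0$ be the box with $P$ copies of block $0$, and $w^j$ the box with $P$ copies of each of $j$ and $j'$. In each box, all other blocks have one copy. Set
$$w=w^0+w^1+\dots+w^r-r\operatorname{box}(1,\dots,1).$$
The marginal of $w$ on $\{0\}$ is uniform on $P$ points, and its marginal on $\{j,j'\}$ is uniform on $P^2$ points. So $v(w)=(r+1)/P^2$. No $T_k$ contains both $j$ and $j'$, so each of $w^0,\dots,w^r$ costs at most $(r+2)P^2$. Hence $w$ is affordable.

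Now consider any affordable nonnegative scheme, and let $I_j=T_0\cap\dots\cap T_j$. We have $\{j,j'\}\subset I_{j-1}\cup T_j$. Since entropy is monotone and submodular,
$$H(I_j)+H(\{j,j'\})\le H(I_{j-1})+H(T_j).$$
Summing over $j$, and using $I_r=\{0\}$ and (4), we get
$$H(\{0\})+\sum_{j=1}^rH(\{j,j'\})\le(r+1)\log(B/P).$$
By (4) and the inequality of arithmetic and geometric means,
$$V^+(B)\ge(r+1)\,P^{\,r/(r+1)}/B. \tag{5}$$
Dividing by $(r+1)/P^2$ concludes the proof. ∎

No exponent above $1$ is possible here. Indeed, (2) and Proposition 1 give $V(B)\ge\sum_Sv_S/B$. With costs in $[1,P]$, i.i.d. sampling is within a factor $2mP$ of this bound.

Call a class of schemes *sufficient for* $\mathcal T$ if the infimum of $v(w)$ over its affordable members is at most a constant times $V(B)$. The constant must be uniform over all costs, all variance bounds and all $B\ge m\max_Tc_T$. The family $\mathcal T$ is a *chain* if any two members are nested. It is *laminar* if any two members are nested or disjoint.

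**Theorem 2.**

*(i) Hierarchical schemes are sufficient for $\mathcal T$ if and only if $\mathcal T$ is a chain. In that case $V^h(B)\le 2m\,V(B)$ for $B\ge m\max_Tc_T$.*

*(ii) Nonnegative schemes are sufficient for $\mathcal T$ if and only if $\mathcal T$ is laminar. In that case $V^u(B)\le2^m(4m)^d\,V(B)$ for $B\ge m\max_Tc_T$.*

*Both bounds are achieved by schemes that do not depend on the $v_S$.*

*Proof.* See Section A.3. ∎

### 3.3 The Best Unweighted Scheme

We now let the cost ratios grow. Fix real numbers $a_T\ge0$, $b_S$ and $\beta>\max_Ta_T$, and set
$$c_T=P^{a_T},\qquad v_S=P^{b_S},\qquad B=P^\beta .$$
Taking logarithms to base $P$ in the game shows that $G(B)=P^{e}$, where $e$ is the value of a linear program that does not involve $P$. For rational data, $e$ is rational and computable.

Let $\overline{\Gamma^*_d}$ be the closure of the set of entropy vectors $(H(Z_S))_{S\subset[d]}$ of finite-valued random vectors $(Z_1,\dots,Z_d)$. This set is a convex cone (Zhang and Yeung, 1997). Define
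$$e^+=\min\Big\{\max_{S\ne\emptyset}\big(b_S-h(S)\big)\ :\ h\in\overline{\Gamma^*_d},\ \ h(T)\le\beta-a_T\text{ for all }T\in\mathcal T\Big\}.$$
The minimum exists, because the feasible set contains $0$ and is compact: $0\le h(S)\le h([d])\le\beta$.

**Theorem 3.** *As $P\to\infty$,*
$$V(B)=P^{\,e+o(1)},\qquad V^+(B)=P^{\,e^++o(1)},\qquad V^u(B)=P^{\,e^++o(1)} .$$

*Proof.* See Section A.4. ∎

A *polymatroid* on $[k]$ is a nondecreasing submodular set function that vanishes at $\emptyset$. All elements of $\overline{\Gamma^*_k}$ are polymatroids, and the converse fails for $k\ge4$ (Zhang and Yeung, 1998). Moreover, Theorem 1 of the preprint of Yashfe (2025) states that no algorithm decides, given $k$ and an integer vector, whether that vector belongs to $\overline{\Gamma^*_k}$. Only the last sentence of the next result relies on this theorem.

**Corollary 1.** *To each polymatroid $g$ on $[k]$ there corresponds an explicit instance with $k+1$ blocks such that $e=0$, and such that $e^+=0$ if and only if $g\in\overline{\Gamma^*_k}$. Consequently, no algorithm decides from $d$, $\mathcal T$ and integer data $(a,b,\beta)$ whether $e^+=e$.*

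*Proof.* Add a block $0$, and let every nonempty set be a module. Put $\hat g(\emptyset)=0$ and $\hat g(S)=1+g(S\setminus\{0\})$ otherwise. This is a sum of two polymatroids, hence a polymatroid. Take
$$\beta=1+g([k]),\qquad a_T=\beta-\hat g(T),\qquad b_S=\hat g(S).$$

The last round of the game shows that $e\ge0$. Conversely, let the player use the greedy rule of Edmonds (1970), namely $\log_PN_{i_j}=\hat g(S_j)-\hat g(S_{j-1})$. Then $N_{S_j}=v_{S_j}$ for all $j$. By submodularity,
$$\log_PN_T\le\sum_j\big(\hat g(S_j\cap T)-\hat g(S_{j-1}\cap T)\big)=\hat g(T),$$
so the budget is respected. Hence $e=0$.

The constraints defining $e^+$ read $h\le\hat g$. So $e^+\ge0$, with equality if and only if $\hat g\in\overline{\Gamma^*_{k+1}}$. If $g\in\overline{\Gamma^*_k}$, this membership follows by taking $Z_0$ constant and appending one common independent fair bit to every variable. If $\hat g\in\overline{\Gamma^*_{k+1}}$, then $g(S)=\hat g(S\cup\{0\})-\hat g(\{0\})$ is a limit of vectors $H(Z_S\mid Z_0)$. These are convex combinations of entropy vectors, so $g\in\overline{\Gamma^*_k}$.

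Finally, being a polymatroid is decidable. An algorithm for $e^+=e$ would therefore decide whether an integer vector belongs to $\overline{\Gamma^*_k}$. ∎

## 4 CVA Case Study

### 4.1 Market and Credit Model

The following example is stylized so that everything is in closed form. Blocks 1, 2 and 3 drive the domestic economy, a foreign economy and credit. The mark-to-market cube $\{1,2\}$ and the credit cube $\{1,3\}$ each cost $P$, an integer at least $2$. Aggregation costs $1$. This family is not laminar.

Let $Z_i=\mathbf 1_{\{U_i\le1/P\}}$, and let the default loss be
$$\xi=PZ_1+P^2Z_2Z_3 .$$
The first term is a loss caused by a domestic shock. The second requires both a far out-of-the-money foreign exposure and a default. Each contributes $1$ to the CVA. With $\eta_i=PZ_i-1$, the Hoeffding decomposition is
$$\xi=2+\eta_1+\eta_2+\eta_3+\eta_2\eta_3 .$$
So (1) is an equality for $v_{\{1\}}=v_{\{2\}}=v_{\{3\}}=P-1$ and $v_{\{2,3\}}=(P-1)^2$, the other $v_S$ being zero. The schemes below use $\xi$ only as a black box.

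### 4.2 Comparison of the Schemes

We compare the products of cost and variance, which are unchanged by independent replication.

A hierarchical scheme has $|A_{\{2,3\}}|=\max(|A_{\{2\}}|,|A_{\{3\}}|)$, so it costs at least $P|A_{\{2,3\}}|$. By (2), its variance is at least $(P-1)^2/|A_{\{2,3\}}|$.

For a nonnegative scheme, put $n=(|A_{\{1,2\}}|\,|A_{\{1,3\}}|)^{1/2}$. The cost is at least $2Pn$. As in Proposition 2, $H(\{1\})+H(\{2,3\})\le2\log n$, so the variance is at least $2(P-1)^{3/2}/n$.

The signed scheme
$$\operatorname{box}(P,1,1)+\operatorname{box}(1,P,P)-\operatorname{box}(1,1,1)$$
costs at most $2P(2P-1)+P^2+P-1\le5P^2$. Its variance is $3(P-1)/P+(P-1)^2/P^2\le4$.

The table collects these bounds. Its last column uses the cost ratio estimated by Abbas-Turki et al. (2023).

| Scheme | Cost × variance | $P=497$ |
|---|---|---|
| Any hierarchical scheme | $\ge P(P-1)^2$ | $\ge1.2\times10^8$ |
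| Any nonnegative scheme | $\ge4P(P-1)^{3/2}$ | $\ge2.1\times10^7$ |
| Three signed boxes | $\le20P^2$ | $\le5.0\times10^6$ |

### 4.3 Conclusion

Hierarchical simulation is optimal in the two-layer setting for which it was designed. Up to a constant, it remains so for every chain of modules. Two expensive modules with disjoint inputs can require crossed samples. Two with partly overlapping inputs can require negative weights. In all cases, the ordering game gives the attainable error up to logarithmic factors.

Our constants grow quickly with the number of blocks, and we do not know whether the logarithmic factors of Theorem 1 can be removed. The lower bounds concern black-box payoffs. They do not exclude further gains from smoothness or from a known formula for the payoff.

## A Technical Proofs

Several tools below are borrowed. The Gaussian prior of Section A.1 is a standard device of information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988). The dyadic selection in Section A.2 adapts to signed weights the kind of degree regularization used by Alon et al. (2007). The laminar scheme in Section A.3 is the hierarchical bootstrap of Andronov and Fioshin (1999). The type classes in Section A.4 are those of Chan and Yeung (2002).

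The main construction is the following lemma, which produces one signed measure whose marginals all lie near prescribed convex sets. Distances are in the sup norm, and $\pi_S$ denotes projection on the coordinates in $S$.

**Lemma 1.** *For $S\subset[d]$, let $K_S\subset[0,L]^S$ be nonempty convex sets such that $K_S\subset\pi_SK_J$ whenever $S\subset J$. Then there is a finitely supported $\alpha:\mathbb Z^d\to\mathbb Z$ of total mass $1$ such that every marginal $\alpha_S$ is supported within distance $d^2$ of $K_S$, and*
$$\|\alpha\|_1\le\big(1+2\cdot4^d(L+2d^2+1)^d\big)^{d^2}.$$

*Proof.* Let $\nabla_i\phi(x)=\phi(x)-\phi(x-\mathbf e_i)$ and $\nabla_S=\prod_{i\in S}\nabla_i$.

*Step 1: summation inside a convex set.* Let $\rho:\mathbb Z^S\to\mathbb Z$ be supported in a bounded convex set $D$, and suppose that it sums to zero along every line parallel to an axis. We claim that
$$\phi(x)=\sum_{y\le x}\rho(y)$$
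is supported in $D$, the order being componentwise. Clearly $\nabla_S\phi=\rho$ and $|\phi|\le\|\rho\|_1$.

To prove the claim, sum in one direction $i$ at a time. Suppose that $\sum_{n\ge0}\rho(x-n\mathbf e_i)\neq0$. Then the line through $x$ meets the support of $\rho$ at or before $x$. It also meets it after $x$, because the whole line sums to zero. So $x\in D$ by convexity. The partial sum still sums to zero along lines in the other directions, so the argument can be iterated.

*Step 2: the outer induction.* Put $r_k=1+k(k-1)/2$. By induction on $|J|$, we construct integer-valued functions $\alpha^J$ on $\mathbb Z^J$, supported within $r_{|J|}$ of $K_J$, such that $(\alpha^J)_S=\alpha^S$ for all $S\subset J$. We start from $\alpha^\emptyset=1$, and we will take $\alpha=\alpha^{[d]}$. This suffices for the support condition, because $r_d\le d^2$.

Let $|J|=k\geq 1$. For $j=0,\dots,k-1$, we build an integer-valued $\gamma^j$ on $\mathbb Z^J$, supported within $r_{k-1}+j$ of $K_J$, such that
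$$(\gamma^j)_S=\alpha^S\quad\text{for all }S\subset J\text{ with }|S|\le j.$$
Since $r_{k-1}+k-1=r_k$, we may then set $\alpha^J=\gamma^{k-1}$. For $\gamma^0$, take a unit mass at a lattice point within distance $1$ of $K_J$.

*Step 3: correcting the marginals of size $j$.* Suppose that $\gamma^{j-1}$ is given. For $S\subset J$ with $|S|=j$, let
$$\rho^S=\alpha^S-(\gamma^{j-1})_S .$$
Its marginals on all proper subsets of $S$ vanish. Because $K_S\subset\pi_SK_J$, it is supported in the convex set
$$D=\pi_SK_J+[-s,s]^S,\qquad s=r_{k-1}+j-1 .$$
By Step 1, $\rho^S=\nabla_S\phi^S$ with $\phi^S$ supported in $D$.

Each lattice point of $D$ is the projection of a point of $\mathbb Z^J$ within $s$ of $K_J$: take a nearby point of $\pi_SK_J$, lift it to $K_J$, and round the coordinates outside $S$. Move each value of $\phi^S$ to such a lift. This gives a function $\tilde\phi^S$ on $\mathbb Z^J$ with $S$-marginal $\phi^S$. Define
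$$\gamma^j=\gamma^{j-1}+\sum_{S\subset J,\ |S|=j}\nabla_S\tilde\phi^S .$$
The term indexed by $S$ has marginal $\rho^S$ on $S$, and marginal zero on every set that does not contain $S$. It is supported within $s+1$ of $K_J$. So $\gamma^j$ has the required properties.

*Step 4: the norm.* Suppose that all the functions $\alpha^S$ and $\gamma^{j-1}$ used at stage $(k,j)$ have $\ell^1$ norm at most $\nu$. Then $|\phi^S|\le2\nu$, and $D$ contains at most $(L+2d^2+1)^d$ lattice points. The operator $\nabla_S$ multiplies norms by at most $2^d$, and there are at most $2^d$ sets $S$. Hence
$$\|\gamma^j\|_1\le\nu\big(1+2\cdot4^d(L+2d^2+1)^d\big).$$
There are at most $d^2$ stages $(k,j)$, which gives the stated bound. ∎

### A.1 Proof of Proposition 1

Let $v_*$ be the infimum in the statement. By (1), $V(B)\le v_*$.

For the converse, fix $\theta\in(0,1)$, $\tau>0$ and an integer $n>B$. Cut $[0,1]$ into $n$ equal intervals, and identify functions on $[n]^d$ with payoffs that are constant on the product cells. Let
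$$\Pi_S=(I-\mathbf 1\mathbf 1^\top/n)^{\otimes S}$$
be the orthogonal projection that centers an array on $[n]^S$ in each coordinate. Take $\mu\sim\mathcal N(0,\tau)$ and arrays $W_S$ with entries $\mathcal N(0,\theta v_S)$, all these variables being independent. Consider the random payoff
$$f(x)=\mu+\sum_{S\neq\emptyset}(\Pi_SW_S)(x_S).$$
This is its Hoeffding decomposition. The mean square of $f_S$ is at most $n^{-|S|}\|W_S\|^2$. By the law of large numbers, the probability $p_n$ that $f\notin\mathcal F$ tends to $0$.

Run an algorithm on $f$, and let $A\subset[n]^d$ be the set of visited cells. Then $\operatorname{cost}(A)\le B$, and in particular $|A|\le B$. Each query is determined by the seed and the earlier answers. So, given the seed and all the answers, $\mu$ is Gaussian with the same variance $s^2$ as if $A$ had been fixed in advance. Writing $t=\sum_xw(x)$, this variance is
$$s^2=\min_{w\in\mathbb R^A}\Big\{\tau(1-t)^2+\theta\sum_{S\neq\emptyset}v_S\langle w_S,\Pi_Sw_S\rangle\Big\}.$$

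The set $A$ uses at most $B$ labels in each coordinate. A principal submatrix of $I-\mathbf 1\mathbf 1^\top/n$ of size at most $B$ has eigenvalues at least $1-B/n$. Hence
$$\langle w_S,\Pi_Sw_S\rangle\ge(1-B/n)^d\|w_S\|^2 .$$
Moreover $\sum_Sv_S\|w_S\|^2\ge t^2v_*$, since $w/t$ is an affordable scheme when $t\ne0$. Minimizing over $t$ yields
$$s^2\ge s_n^2:=\theta\,(1-B/n)^d\,\frac{\tau v_*}{\tau+v_*}.$$

Among intervals of a given length, a Gaussian law gives the most mass to the one centered at its mean. So, for $a>0$ and a standard normal variable $\zeta$,
$$\mathbb E\min\big((\hat\mu-\mu)^2,a\big)\ge\mathbb E\min(s_n^2\zeta^2,a).$$
The worst-case error of the algorithm on $\mathcal F$ is therefore at least $\mathbb E\min(s_n^2\zeta^2,a)-ap_n$. Letting successively $n\to\infty$, $a\to\infty$, $\tau\to\infty$ and $\theta\to1$ gives $V(B)\ge v_*$. ∎

### A.2 Proof of Theorem 1

Let $L=1+\log B$.

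**From a strategy to a scheme.** Write $\ell(S)=\sum_{i\in S}\ell_i$ and $v_\emptyset=0$. Define convex sets by downward induction:
$$K_{[d]}=\big\{\ell\in\mathbb R_+^d:\ v_{[d]}2^{-\ell([d])}\le G(B),\ \ c_T2^{\ell(T)}\le B\text{ for all }T\in\mathcal T\big\},$$
$$K_S=\big\{\ell\in\mathbb R_+^S:\ v_S2^{-\ell(S)}\le G(B)\big\}\ \cap\ \bigcap_{i\notin S}\pi_SK_{S\cup\{i\}} .$$
They satisfy $K_S\subset\pi_SK_J$ for $S\subset J$. Since $c_{[d]}\ge1$, they also satisfy $K_S\subset[0,L]^S$.

Fix an optimal strategy. We claim that after any $j$ rounds, $(\log N_i)_{i\in S_j}$ belongs to $K_{S_j}$. This is clear for $j=d$. For $j<d$, the loss constraint for $S_j$ holds. Moreover, whichever block $i$ is named next, the strategy extends the vector to a point of $K_{S_j\cup\{i\}}$, by downward induction. This proves the claim. In particular, every $K_S$ is nonempty.

Take $\alpha$ from Lemma 1 and set
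$$w=\sum_{\ell\in\mathbb Z^d}\alpha(\ell)\operatorname{box}\big(2^{\ell_1^+},\dots,2^{\ell_d^+}\big).$$
This has total mass $1$. Its marginal $w_S$ is the corresponding combination of boxes in $\mathbb N^S$, with coefficients $\alpha_S$.

If $\alpha_S(\ell)\neq0$, then $\ell$ is within $d^2$ of a point of $K_S$. So is $\ell^+$, because that point is nonnegative. Hence $v_S2^{-\ell^+(S)}\le2^{d^3}G(B)$. The box indexed by $\ell$ has squared norm $2^{-\ell^+(S)}$, so the triangle inequality gives
$$v_S\|w_S\|^2\le2^{d^3}\|\alpha\|_1^2\,G(B),\qquad\text{whence}\qquad v(w)\le2^{d^3+d}\|\alpha\|_1^2\,G(B).$$

Likewise, if $\alpha(\ell)\ne0$, then $c_T2^{\ell^+(T)}\le2^{d^3}B$ for all $T\in\mathcal T$. As $\alpha$ is integer-valued, there are at most $\|\alpha\|_1$ such $\ell$. Hence
$$\operatorname{cost}(w)\le2^{d^3+d}\|\alpha\|_1B .$$

Now average $2^{d^3+d}\|\alpha\|_1^2$ independent runs of $w$. The variance is at most $G(B)$, and the cost is at most $4^{d^3+d}\|\alpha\|_1^3B$. By Lemma 1, this cost is at most $\Lambda B$ if $C$ is large enough.

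**From a scheme to a strategy.** We use the following fact.

> If $z_1,\dots,z_n$ are real numbers with $n\le B$ and sum $z\neq0$, then there is a power of two $N\le n$ such that at least $N$ of them have absolute value at least $|z|/(LN)$.

Indeed, order them by decreasing absolute value. Then $|z|\le\sum_{k:\,2^k\le n}2^k|z_{2^k}|$, and this sum has at most $L$ terms.

Let $w$ be an affordable scheme with support $A$, so that $|A|\le B$. The player maintains sets $E_j\subset\mathbb N^{S_j}$, breaking all ties by a fixed rule. The set $E_0$ consists of the empty tuple, at which $w_\emptyset=1$.

Suppose that $i_j$ has just been named. For $x\in E_{j-1}$, the number $w_{S_{j-1}}(x)$ is the sum of $w_{S_j}(y)$ over the extensions $y$ of $x$, and at most $B$ of these terms are nonzero. The fact above provides a power of two $N(x)\le B$, and $N(x)$ extensions $y$ such that
$$|w_{S_j}(y)|\ge\frac{|w_{S_{j-1}}(x)|}{L\,N(x)} .$$
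The player chooses for $N_{i_j}$ the most frequent value of $N(x)$ on $E_{j-1}$. The set $E_j$ consists of the selected extensions of those $x$ for which $N(x)=N_{i_j}$. These choices depend only on $i_1,\dots,i_j$.

Since $N(x)$ takes at most $L$ values, induction gives
$$|E_j|\ge L^{-j}N_{S_j},\qquad |w_{S_j}(y)|\ge L^{-j}/N_{S_j}\quad(y\in E_j).$$
Hence $\|w_{S_j}\|^2\ge L^{-3j}/N_{S_j}$, and the loss of the player is at most $L^{3d}v(w)$.

It remains to check the budget. We have $E_d\subset A$. Fix $T\in\mathcal T$ and prescribe the coordinates in $T$ of a point of $E_d$. When this point is built round by round, there is at most one choice if $i_j\in T$, and there are at most $N_{i_j}$ choices otherwise. Therefore
$$\frac B{c_T}\ge|A_T|\ge\frac{|E_d|}{N_{[d]\setminus T}}\ge L^{-d}N_T .$$
So the strategy is admissible for the budget $L^dB$. By (3),
$$G(B)\le L^{d^2}G(L^dB)\le L^{d^2+3d}\,v(w).$$
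Taking the infimum over $w$ and applying Proposition 1 concludes the proof. ∎

### A.3 Proof of Theorem 2

**Chains.** Let $T_1\subset\dots\subset T_m=[d]$ be the modules. Let $n_j$ be the largest power of two not exceeding $\min_{k\ge j}B/(mc_{T_k})$. Then $n_j$ divides $n_{j+1}$.

Draw $n_1$ scenarios of the blocks in $T_1$. Extend each of them by $n_2/n_1$ fresh scenarios of the blocks in $T_2\setminus T_1$, and so on. This hierarchical scheme costs $\sum_jc_{T_j}n_j\le B$.

If $j$ is the least index such that $S\subset T_j$, then $\|w_S\|^2=1/n_j$. On the other hand, every affordable support satisfies
$$|A_S|\le\min_{k\ge j}B/c_{T_k}\le2mn_j .$$
By (2) and Proposition 1, $v(w)\le2mV(B)$.

**Laminar families.** Let $k_T=\lfloor B/(mc_T)\rfloor\ge1$. For $S\neq\emptyset$, let $\kappa_S$ be the minimum of $\prod_{T\in\mathcal C}k_T$ over the subfamilies $\mathcal C\subset\mathcal T$ that cover $S$. It is attained by a cover $\mathcal C$ with at most $d$ members. Every affordable support thus satisfies
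$$|A_S|\le\prod_{T\in\mathcal C}|A_T|\le(2m)^d\kappa_S .$$
By (2) and Proposition 1,
$$V(B)\ge(2m)^{-d}\sum_{S\neq\emptyset}v_S/\kappa_S. \tag{6}$$

Call *children* of $T$ the maximal modules strictly contained in $T$. They are pairwise disjoint. Starting from the smallest modules, build for each $T$ a random list of $k_T$ points of $\mathbb N^T$, as follows. On each child, the $j$-th point equals a uniformly chosen entry of the list of that child. Its remaining coordinates equal $j$. All choices are independent. Let $w$ be the empirical measure of the list of $[d]$. Its projection on $T$ is supported in the list of $T$, so $w$ is affordable.

Fix $S$. For a module $T$ that meets $S$, let $p_T$ be the probability that two entries of its list, at independent uniform positions, agree on $S\cap T$. The positions coincide with probability $1/k_T$. If they differ, agreement requires that the children cover $S\cap T$. It then has probability $\prod p_{T'}$, the product running over the children $T'$ that meet $S$. By induction,
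$$p_T\le\sum_{\mathcal C}\ \prod_{T'\in\mathcal C}\frac1{k_{T'}},$$
where $\mathcal C$ ranges over the covers of $S\cap T$ by modules contained in $T$. In particular,
$$\mathbb E\|w_S\|^2=p_{[d]}\le2^m/\kappa_S .$$
Hence some realization satisfies $\sum_S\kappa_S\|w_S\|^2\le2^{m+d}$. By (6), this realization has $v(w)\le2^m(4m)^dV(B)$ for all variance bounds at once.

**Necessity in (i).** Suppose that $T$ and $T'$ are not nested. Pick $i\in T\setminus T'$ and $i'\in T'\setminus T$. Give $T$ and $T'$ an integer cost $P$, and the other modules cost $1$. Let $v_{\{i,i'\}}=1$ be the only nonzero variance bound, and let $B=mP^2$.

The box with $P$ copies of each of $i$ and $i'$, and one copy of every other block, is affordable and has variance $P^{-2}$. An affordable hierarchical scheme has $|A_{\{i,i'\}}|\le B/P=mP$. So $V^h(B)/V(B)\ge P/m$, which is unbounded.

**Necessity in (ii).** Suppose in addition that $T\cap T'\neq\emptyset$. Label three blocks $0\in T\cap T'$, $1\in T\setminus T'$ and $1'\in T'\setminus T$. Keep the same costs, take the variance bounds of Proposition 2 for $r=1$, and let $B=2mP^2$.

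The signed scheme of that proposition, with one copy of every other block, satisfies $|A_T|,|A_{T'}|\le2P$ and $|A|\le2P^2$. So it is affordable, and $V(B)\le2/P^2$. For nonnegative schemes,
$$H(\{0\})+H(\{1,1'\})\le H(T)+H(T'),$$
so (5) holds with $r=1$. Hence $V^+(B)/V(B)\ge\sqrt P/(2m)$, which is unbounded. ∎

### A.4 Proof of Theorem 3

**Signed schemes.** Fix $0<\delta<\beta-\max_Ta_T$. For large $P$, Theorem 1 and (3) give
$$P^{\,e-o(1)}\le V(P^\beta)\le G(P^{\beta-\delta})\le P^{\,e+d\delta}.$$
Letting $\delta\to0$ proves the first assertion.

**Lower bound for nonnegative schemes.** Let $w\ge0$ be affordable. The vector $h(S)=H(S)/\log P$ belongs to the cone $\overline{\Gamma^*_d}$. By (4), $h(T)\le\beta-a_T$ for all $T\in\mathcal T$, and
$$v(w)\ge\max_{S\neq\emptyset}P^{\,b_S-h(S)}\ge P^{\,e^+}.$$

**Upper bound for unweighted schemes.** Fix $\delta>0$ and take a minimizer $h$ in the definition of $e^+$. Since $\beta>a_T$, multiplying $h$ by a number slightly below $1$ makes all the constraints strict. We then approximate the result by an entropy vector, and the underlying probabilities by rational numbers. This gives a finite-valued random vector $Z$, with rational probabilities, such that
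$$H(Z_T)<\beta-a_T\quad(T\in\mathcal T),\qquad b_S-H(Z_S)\le e^++\delta\quad(S\ne\emptyset).$$

Let $q$ be a common denominator of these probabilities, so that $Z$ takes at most $q$ values. Let $n$ be the largest multiple of $q$ not exceeding $\log P$. Let $A$ be the set of sequences $(z^1,\dots,z^n)$ whose empirical law is the law of $Z$. We view $A$ as a subset of $\mathbb N^d$, by using the word $(z_i^1,\dots,z_i^n)$ as the label of a copy of block $i$. Let $w$ be uniform on $A$.

The law $w$ is invariant under permutations of the $n$ positions. Hence $w_S$ is uniform on the set $A_S$ of all sequences whose empirical law is that of $Z_S$. The standard bounds on the size of such a set (Cover and Thomas, 2006, Theorem 11.1.3) give
$$(n+1)^{-q}\,2^{nH(Z_S)}\le|A_S|\le2^{nH(Z_S)} .$$
It follows that
$$\operatorname{cost}(w)\le\sum_TP^{\,a_T+H(Z_T)}=o(P^\beta),\qquad v(w)=\sum_{S\neq\emptyset}\frac{P^{\,b_S}}{|A_S|}\le P^{\,e^++\delta+o(1)} .$$
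Since $\delta$ is arbitrary and $V^+\le V^u$, the proof is complete. ∎
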